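# Identifying Populations of Linear Non-Gaussian Acyclic Models with $q$ Noise Types from $m+O(q)$ Observations per Individual

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for causal models that vary across individuals usually allow only finitely many mechanisms, or require a common causal order. We remove both restrictions for linear non-Gaussian acyclic models on $m$ variables, with i.i.d. observations and no hidden confounders within each individual. Every individual has its own graph, causal order and coefficients, drawn from an arbitrary joint distribution. The noise densities are positive, have bounded variation, and have an exponential moment. If the vector of noise densities takes at most $q$ unknown values, we prove that the entire distribution of mechanisms is identified from $\max\{m+6(q-1),\,12q\}$ observations per individual. In the worst case the order $m+q$ is optimal, and so is the coefficient of $m$: $m-\sqrt{2m}$ observations can fail even when the noise and the causal order are known. We then let each individual have its own noise densities, from families with uniformly bounded variance and total variation. Such populations are identifiable from finitely many observations per individual if and only if univariate mixtures over these families are. If $r$ observations suffice for the univariate mixtures, then $(r+4)m$ suffice for the population.

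## 1 Introduction

A single linear non-Gaussian acyclic model (LiNGAM) is determined by its observational distribution [10]. In medicine and neuroscience, however, data typically consist of a few records from each of many individuals, whose causal mechanisms differ. An edge may be strong in one patient, absent in another and reversed in a third. The object of interest is then the *distribution* of mechanisms. It says how common each causal graph is, and it supplies the prior needed to interpret the records of any one person.

Neither obvious approach recovers this distribution. Fitting each individual separately leaves an error that does not shrink as more individuals are recruited. Pooling the records discards the information about which ones share a mechanism. We therefore ask whether many individuals, with a fixed number of observations each, can make up for the lack of many observations per individual.

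Huang et al. [5] studied this question through their specific and shared causal model (SSCM), which has $q$ groups and Gaussian variation of the coefficients within each group. Their identifiability theorem sets that variation to zero, so that the theory of finite mixtures with grouped samples applies [15, 14]. Other work on mixtures of causal models also concerns finitely many components [9, 16]. Continuous variation has been treated when the individuals share structure. The causal de Finetti framework [4] assumes one graph and independently drawn mechanisms. The mixed DAGs of Thompson et al. [13] have Gaussian noise, independent Gaussian random effects and a common causal order. In econometrics, coefficient distributions are identified nonparametrically [2, 1, 3], but the response and the regressors are specified in advance. To our knowledge, no earlier result identifies an unrestricted distribution of coefficients when the causal order is itself latent and individual-specific.

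In this paper we establish the following, under the regularity conditions of Section 2. (1) An arbitrary distribution of graphs and coefficients, together with $q$ unknown noise types, is identified from $m+O(q)$ observations per individual. (2) When the noise also varies continuously, identifiability from finitely many observations is equivalent to the corresponding univariate property. (3) A number of observations linear in $m$ is necessary, and without acyclicity no finite number need suffice.

## 2 Populations of Causal Models

Suppose there are $n$ independent individuals, each observed $l$ times on $m$ variables. The observations $X(t)=(x_1(t),\dots,x_m(t))^{\mathsf T}$ of one individual satisfy

$$X(t)=BX(t)+E(t),\qquad t=1,\dots,l. \tag{1}$$

The graph of $B$, which contains $j\to i$ when $b_{ij}\ne0$, is acyclic. Given the individual, the noise terms $e_i(t)$ are independent over $i$ and $t$, and $e_i(t)$ has density $f_i$. We call $(f_1,\dots,f_m)$ the individual's *noise type* and $\theta=(B,f_1,\dots,f_m)$ its *mechanism*. We write $P_\theta$ for the distribution of $X(t)$. Time-lagged relations are not considered.

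All noise densities are assumed *admissible*. This means that they are non-Gaussian, positive almost everywhere, of bounded variation, and satisfy $\int \exp(\delta|x|)f(x)\,dx<\infty$ for some $\delta>0$. Examples are the Laplace and logistic densities and the non-Gaussian finite mixtures of Gaussian densities.

A *population* is a Borel probability measure $\Pi$ on mechanisms, where densities carry the $L^1$ topology. As $n\to\infty$, the data reveal

$$P^{(l)}_\Pi=\int P_\theta^{\otimes l}\,\Pi(d\theta). \tag{2}$$

A class of populations is *identifiable from $l$ observations* if $\Pi\mapsto P^{(l)}_\Pi$ is injective on it.

Apart from acyclicity, the distribution of $B$ is unrestricted. All $m!$ causal orders may occur. The coefficients may be heavy-tailed or arbitrarily close to zero, and they may depend on each other and on the noise type. Faithfulness is not assumed.

## 3 Model Identifiability

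We first treat the setting of the SSCM, in which individuals in the same group share their noise distribution.

**Theorem 1.** *Two populations with $P^{(l)}_\Pi=P^{(l)}_{\Pi'}$ are equal under the following conditions:*

1. *Every individual has an acyclic graph and admissible noise densities.*
2. *The noise type takes at most $q$ values under $\Pi$, and finitely many values under $\Pi'$.*
3. *$l\ge\max\{m+6(q-1),\,12q\}$.*

Here $q$ counts noise types, and each type may carry a continuum of mechanisms. The noise densities and their number are identified along with everything else. In particular, when all individuals share one unknown noise type and $m\ge12$, it is enough to observe each individual $m$ times. Complete proofs of Theorems 1–3 and Corollary 1 are in the supplementary material.

*Proof Sketch.* The difference $\Pi-\Pi'$ annihilates the expectation of every statistic of $l$ observations. By spending some observations, we may reweight it by such an expectation and keep this property for the remaining ones.

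The main step is to find weights that detect the noise type regardless of the graph. Take the density of $X(1)-X(2)$ and evaluate its gradient on the $k$-th coordinate axis. The inner product $V$ of this gradient with $X$ involves only the noise of $k$ and of its children. The variable $x_k$ involves only the noise of $k$ and of its ancestors. By acyclicity, $V$ and $x_k$ share only $e_k$. This lets us remove an entire noise type with six observations, whatever the value of $m$.

Once a single type remains, up to the noise means, one observation isolates the individuals in which a given variable has no parents. That variable can then be deleted at no further cost. Repeating this uses $m$ observations. $\square$

Next we allow the noise to vary from one individual to the next. A *regular family* $\mathcal F$ is a nonempty Borel set of admissible densities whose variances and total variations are uniformly bounded. Let $r(\mathcal F)\in\{1,2,\dots,\infty\}$ be the least $r$ such that every probability measure $\Lambda$ on $\mathcal F$ is determined by $\int f^{\otimes r}\Lambda(df)$, with $r(\mathcal F)=\infty$ if no finite $r$ works. This quantity concerns a single variable and involves no causal structure.

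**Theorem 2.** *Let $\mathcal F_1,\dots,\mathcal F_m$ be regular families and let $r=\max_i r(\mathcal F_i)$. Let $L$ be the least $l\ge1$ for which the class of all populations with acyclic graphs and $f_i\in\mathcal F_i$ is identifiable from $l$ observations. Then*

$$\max\{r,\lfloor m/2\rfloor\}\ \le\ L\ \le\ (r+4)m-4 .$$

*In particular, $L$ is finite if and only if $r$ is finite.*

*Proof Sketch.* The variable $V$ also gives a weight, based on four observations, that vanishes unless $k$ is an ancestor of $j$. At most $m-1$ such weights reduce the problem to individuals with a common causal order. We then proceed along that order, spending $r$ observations on each variable. $\square$

**Corollary 1.** *Each of the following classes is identifiable, with an arbitrary joint distribution of the acyclic matrix $B$ and the individual-specific noise parameters.*

1. *The noise is $e_i=\mu_i+\sigma_i\varepsilon_i$, where $\mu_i\in\mathbb R$, $\sigma_i$ lies in a compact subset of $(0,\infty)$, and $\varepsilon_i$ has one of at most $q$ unknown admissible densities for each $i$. Here $l\ge(8q+3)m$ suffices.*
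2. *The noise densities are $f_i(x)\propto\exp(\beta_{i1}x+\dots+\beta_{i4}x^4)$, where $\beta_i$ lies in a compact subset of $\{\beta_4<0\}$. Here $l\ge8m$ suffices.*

If the coefficients are bounded in each population, positivity of the densities can be dropped from both theorems (see Lemma S1). Uniform and exponential noise are then covered.

## 4 Limits of Identifiability

Let $f_*(x)=\tfrac12(1+x^2)\gamma(x)$, where $\gamma$ is the standard Gaussian density. This density is admissible.

**Theorem 3.** *In each of the following cases there are two populations with the same distribution (2) and the stated properties.*

1. *If $1\le l\le m-\sqrt{2m}$, they are mutually singular, although the coefficients are bounded, the causal order is $1,\dots,m$, and every noise density is $f_*$.*
2. *If $m\ge2$ and $q\ge2l+1$, each has at most $q$ noise types. A strict majority has the edge $1\to2$ in one population, and a strict majority has $2\to1$ in the other.*
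3. *If cycles are allowed, $m=4$ and $l$ is arbitrary, they have disjoint finite supports. Every $B$ has spectral radius $1/2$, every noise density is $f_*$, and the mechanisms involved have distinct distributions $P_\theta$.*

For $m\ge2$, the worst-case number of observations in the setting of Theorem 1 is therefore $\Theta(m+q)$. It is $(1+o(1))m$ when $q=o(m)$. For $q=1$ and $m\ge12$, it lies in $(m-\sqrt{2m},\,m]$. These bounds concern unrestricted coefficient distributions, and parametric submodels may need fewer observations.

## 5 Estimation and Mechanism-based Clustering

Fix a compact set of mechanisms. Let $\mathcal P$ consist of the populations on it that have at most $q$ noise types, with $l$ as in Theorem 1. Alternatively, if the compact set has $f_i\in\mathcal F_i$ as in Theorem 2 and $l\ge L$, let $\mathcal P$ consist of all populations on it. Let $\hat\Pi_n\in\mathcal P$ minimize the bounded Lipschitz distance between $P^{(l)}_{\hat\Pi_n}$ and the empirical distribution of the $n$ individuals.

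**Corollary 2.** *If $\Pi\in\mathcal P$, then $\hat\Pi_n\to\Pi$ weakly, almost surely, as $n\to\infty$ with $l$ fixed.*

*Proof.* The class $\mathcal P$ is weakly compact. The map (2) is continuous and injective on it, so its inverse is continuous. The empirical distribution converges almost surely to $P^{(l)}_\Pi$. By the triangle inequality, so does $P^{(l)}_{\hat\Pi_n}$. $\square$

Identifying $\Pi$ also identifies the posterior distribution of an individual's mechanism,

$$\Pi\big(d\theta\mid X(1),\dots,X(l)\big)\ \propto\ \prod_{t,i}f_i\Big(x_i(t)-\sum_j b_{ij}x_j(t)\Big)\,\Pi(d\theta).$$

The Bayes rule for grouping individuals by graph or by noise type is thus determined by the observable distribution. No parametric prior on the coefficients is needed.

## 6 Conclusions and Future Work

Under the stated conditions on the noise, a population of linear non-Gaussian acyclic models is identifiable without a shared graph, a shared order or a parametric coefficient distribution. The number of observations required per individual is linear in the number of variables. We have not obtained convergence rates or an efficient algorithm. It also remains open whether the bound in Theorem 2 can be improved to $O(r+m)$, whether sparsity reduces the dependence on $m$, and whether the results extend to time-lagged relations.

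---

# Supplementary Material

## S1 Null Measures and Removal of a Source

Fix regular families $\mathcal F_1,\dots,\mathcal F_m$, and let $\Theta$ be the set of mechanisms with $f_i\in\mathcal F_i$. Finite families of admissible densities are regular. Write $\iota=\sqrt{-1}$, let $\epsilon_k$ be the $k$-th unit vector, and put

$$W=I-B,\qquad A=W^{-1},\qquad \Phi_\theta(u)=\mathbb E_\theta\exp(\iota u\cdot X).$$

Acyclicity gives $\det W=1$ and $a_{kk}=w_{kk}=1$. For $i\ne k$, the entry $a_{ki}$ vanishes unless $i$ is an ancestor of $k$, and $w_{ik}$ vanishes unless $i$ is a child of $k$. A *source* is a variable without parents. The *centered type* of $\theta$ is the vector of distributions of $\bar e_i=e_i-\mathbb Ee_i$.

The characteristic function of an admissible density is analytic in a strip around $\mathbb R$. Hence its real zeros are isolated, it is determined by its values near $0$, and its logarithm is not quadratic on any neighborhood of $0$.

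A finite complex measure $\rho$ on $\Theta$ is *$l$-null* if $\int P_\theta^{\otimes l}\,d\rho=0$. Equivalently,

$$\int\prod_{t=1}^l\Phi_\theta(u_t)\,d\rho=0\qquad\text{for all }u_1,\dots,u_l .$$

An $l$-null measure is $l'$-null for $l'\le l$, and $0$-null means total mass zero. If $P^{(l)}_\Pi=P^{(l)}_{\Pi'}$, then $\Pi-\Pi'$ is $l$-null. Conversely, the normalized positive and negative parts of a nonzero real $l$-null measure are mutually singular populations with the same distribution (2).

Let $\mathcal C_d$ be the set of bounded Borel functions $g:\Theta\to\mathbb C$ such that $g\rho$ is $(l-d)$-null whenever $l\ge d$ and $\rho$ is $l$-null. The definition and dominated convergence give three properties.

- $\mathcal C_d$ is a vector space, closed under conjugation and uniformly bounded pointwise limits.
- $\mathcal C_d\subseteq\mathcal C_{d+1}$ and $\mathcal C_d\,\mathcal C_{d'}\subseteq\mathcal C_{d+d'}$.
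- $\mathcal C_d$ contains $\theta\mapsto\mathbb E_\theta T(X(1),\dots,X(d))$ whenever $\sup_\theta\mathbb E_\theta|T|<\infty$.

Multiplying functionals that each annihilate one component, and squaring the product, is a device from the theory of finite mixtures [15, 14]. Here each functional will have to annihilate a continuum of components.

The first lemma combines source removal, as in [11], with the Fourier argument of random coefficient regression. Let $\theta^-$ be obtained from $\theta$ by deleting $f_j$ and the $j$-th row and column of $B$. By convention there is one mechanism on zero variables, so every null measure on zero variables vanishes.

**Lemma S1** (Removing a source). *Let $l\ge m-1$. Let $\rho\neq0$ be $l$-null and concentrated on mechanisms in which $j$ is a source with one fixed noise density $f$. Then there is a nonzero $l$-null measure on $(m-1)$-variable mechanisms that is absolutely continuous with respect to the image of $|\rho|$ under $\theta\mapsto\theta^-$.*

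*Proof.* Let $a\in\mathbb R^{m-1}$ be the $j$-th column of $A$ without its diagonal entry. The variables other than $x_j$ equal $ax_j+X^-$, where $X^-\sim P_{\theta^-}$ is independent of $x_j$. The pair $(a,\theta^-)$ determines $\theta$ continuously, since the deleted column of $B$ is $(I-B^-)a$.

For $\xi\in\mathbb R^{m-1}$ and $U=(u_1,\dots,u_l)\in\mathbb R^{(m-1)\times l}$, define the continuous function

$$\Psi(\xi,U)=\int\exp(\iota\xi\cdot a)\prod_t\Phi_{\theta^-}(u_t)\,d\rho .$$

Condition on the vector $z$ of the $l$ values of $x_j$. Nullity says that, for each $U$, the Fourier transform of $z\mapsto\Psi(Uz,U)\prod_tf(z_t)$ vanishes. Since $f>0$ almost everywhere, $\Psi(Uz,U)=0$ for all $z$.

If $U$ has rank $m-1$, then $Uz$ ranges over $\mathbb R^{m-1}$. Such matrices are dense, so $\Psi\equiv0$. Thus the image $\rho_\xi$ of $\exp(\iota\xi\cdot a)\rho$ under $\theta\mapsto\theta^-$ is $l$-null for every $\xi$.

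If every $\rho_\xi$ were zero, then for each Borel set $S$ the measure $\rho(a\in\cdot\,,\ \theta^-\in S)$ would have zero Fourier transform. This would give $\rho=0$. Hence some $\rho_\xi$ is as required. $\square$

This is the only use of positivity of the densities. If the coefficients are bounded, $z\mapsto\Psi(Uz,U)$ is real analytic and vanishes on a set of positive measure. It then vanishes everywhere without that assumption.

**Lemma S2** (One centered type). *Let $\rho$ be $m$-null and concentrated on finitely many noise types, all with the same centered type. Then $\rho=0$.*

*Proof.* We use induction on $m$, the case $m=0$ being clear. Let $\phi_j$ be the common characteristic function of $\bar e_j$. Write $x_j=\bar e_j+R_j$, where $R_j=\mathbb Ee_j+\sum_{i\ne j}a_{ji}e_i$. Off the zeros of $\phi_j$,

$$\chi_s(\theta):=\mathbb E_\theta\exp(\iota sR_j)=\Phi_\theta(s\epsilon_j)/\phi_j(s).$$

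So $\chi_s\rho$ is $(m-1)$-null for these $s$, and by continuity for all $s$. For $c\in\mathbb R$, we have the bounded limit

$$\frac1{2T}\int_{-T}^T\exp(-\iota sc)\chi_s(\theta)\,ds\ \longrightarrow\ \mathbb P_\theta(R_j=c)\qquad(T\to\infty).$$

The $j$-th row of $A$ is $\epsilon_j^{\mathsf T}$ exactly when the $j$-th row of $W$ is. Therefore $R_j$ is constant if $j$ is a source, and has a density otherwise. The limit is thus the indicator of $\{j\text{ is a source},\ \mathbb Ee_j=c\}$, and the restriction of $\rho$ to this set is $(m-1)$-null.

Every acyclic graph has a source, so $\rho$ is concentrated on a finite union of these sets. If $\rho\ne0$, one restriction is nonzero. Lemma S1 then contradicts the induction hypothesis. $\square$

## S2 Proof of Theorem 1

We first construct the variable $V$ of the proof sketch. Score-based causal discovery [8] uses the related fact that moving $x_k$ changes only the density factors of $k$ and its children. Recovering a common component from two measurements goes back to Reiersøl [7] and Kotlarski [6].

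Let $X=AE$ and $X'=AE'$ be two observations of one individual, and let $h_i$ be the density of $e_i-e_i'$. Its distributional derivative is the convolution of the finite measure $df_i$ with the function $f_i(-\,\cdot)$, and so is a bounded function of bounded variation. Thus $h_i$ is bounded and Lipschitz, uniformly over $\Theta$, and has one-sided derivatives everywhere. Let $\dot h_i$ be their average. Since $h_i$ is even, $\dot h_i(0)=0$.

By Cauchy–Schwarz, $h_i(y)<h_i(0)$ for $y\neq0$. Also, $\dot h_i$ is continuous off a countable set. Consequently,

$$\text{every neighborhood of $0$ contains an interval on which }\dot h_i\ne0. \tag{S1}$$

The density of $X-X'$ is $h_\theta(x)=\prod_ih_i((Wx)_i)$. Fix a variable $k$ and a number $y\in\mathbb R$, and set

$$H=h_\theta(y\epsilon_k),\qquad v_i=\dot h_i(w_{ik}y)\prod_{j\ne i}h_j(w_{jk}y),\qquad V=\sum_iv_ie_i,\qquad V'=\sum_iv_ie_i'.$$

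Then $v_i=0$ unless $i$ is $k$ or a child of $k$. If $h_k(y)>0$, then $v_k=H\,\dot h_k(y)/h_k(y)$.

**Lemma S3** (Cost of using $V$). *Let $u,u'\in\mathbb R^m$.*

1. *The function $\mathbb E_\theta[(V-V')\exp(\iota u\cdot X+\iota u'\cdot X')]$ belongs to $\mathcal C_4$.*
2. *If the families $\mathcal F_i$ are finite and $Q$ is a polynomial of degree at most two, then $\mathbb E_\theta[Q(V,V',H)\exp(\iota u\cdot X)]$ belongs to $\mathcal C_6$.*

*Proof.* Let $T$ be a bounded Borel function of $(X,X')$. Let $z_1,\dots,z_d$ be $\mathbb R^m$-valued Borel functions of $(X,X')$. We claim that

$$\mathbb E_\theta\Big[T\prod_{b=1}^dh_\theta(z_b)\Big]\in\mathcal C_{2+2d}. \tag{S2}$$

Take $d$ further pairs of observations, with differences $\Delta_1,\dots,\Delta_d$. Consider the statistic $T\prod_b\delta_\varepsilon(\Delta_b-z_b)$, where $\delta_\varepsilon$ is the uniform density on the ball of radius $\varepsilon$. The functions $h_\theta$ are continuous and uniformly bounded. So the expectation of this statistic converges boundedly to (S2) as $\varepsilon\to0$, which proves the claim.

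Now put

$$D_c(z)=\frac{h_\theta(y\epsilon_k+cz)-h_\theta(y\epsilon_k-cz)}{2c}.$$

We have $|D_c(z)|\le C\|Wz\|_1$, with $C$ independent of $\theta$ and $c$. The product rule for one-sided derivatives gives $D_c(z)\to\sum_iv_i(Wz)_i$ as $c\downarrow0$.

For part 1, replace $V-V'$ by $D_c(X-X')$ and apply (S2) with $d=1$. Then let $c\downarrow0$. The convergence is bounded because $\mathbb E_\theta\|E-E'\|_1$ is uniformly bounded.

For part 2, replace $V$ and $V'$ by $D_c(X)$ and $D_c(X')$, and apply (S2) with $d\le2$. The convergence is bounded because $\mathbb E_\theta\|E\|_1^2$ is uniformly bounded. $\square$

**Lemma S4** (Removing a centered type). *Let the families be finite, and let $\eta\ne\tilde\eta$ be centered types. There are functions $g_1,g_2,\dots\in\mathcal C_6$ that vanish on every mechanism of centered type $\tilde\eta$, such that each $\theta$ of centered type $\eta$ has $g_N(\theta)\ne0$ for all sufficiently large $N$.*

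*Proof.* Choose $k$ with $\eta_k\ne\tilde\eta_k$. Near $0$, let $\kappa$ be the logarithm of the characteristic function of $\eta_k$, and define

$$\alpha=-\iota\kappa',\qquad\beta=\kappa''(0)-\kappa'',\qquad p=\dot h_k/h_k .$$

Define $\tilde\kappa,\tilde\alpha,\tilde\beta,\tilde p$ in the same way from $\tilde\eta_k$. For small $(s,y)$, put $c_1=\tilde p(y)\tilde\alpha(s)$ and $c_2=\tilde p(y)^2\tilde\beta(s)$. By Lemma S3, the functions

$$G_1=\mathbb E_\theta\big[(V-V'-c_1H)\exp(\iota sx_k)\big],$$

$$G_2=\mathbb E_\theta\big[\big((V-c_1H)^2-V'^2-c_2H^2\big)\exp(\iota sx_k)\big]$$

belong to $\mathcal C_6$.

Let $\theta$ have centered type $\eta$. Write $V=\mathbb EV+v_k\bar e_k+Y$ and $x_k=\bar e_k+R_k$. The variable $Y$ has mean zero and involves only the noise of children of $k$. The variable $R_k$ involves only the noise of ancestors of $k$. Hence $\bar e_k$, $Y$ and $R_k$ are independent. With $\sigma^2=\mathbb E\bar e_k^2$, we have

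$$\mathbb E[\bar e_k\exp(\iota s\bar e_k)]=\alpha\exp\kappa,\qquad \mathbb E[\bar e_k^2\exp(\iota s\bar e_k)]=(\alpha^2+\beta+\sigma^2)\exp\kappa .$$

Substituting these and $v_k=pH$ gives

$$G_1=\Phi_\theta(s\epsilon_k)\,H\,(p\alpha-c_1),$$

$$G_2=\Phi_\theta(s\epsilon_k)\Big[\big(\mathbb EV+H(p\alpha-c_1)\big)^2-(\mathbb EV)^2+H^2(p^2\beta-c_2)\Big].$$

The same formulas with tildes show that $G_1$ and $G_2$ vanish on centered type $\tilde\eta$, for every $B$.

Suppose that both identities

$$p(y)\alpha(s)=\tilde p(y)\tilde\alpha(s),\qquad p(y)^2\beta(s)=\tilde p(y)^2\tilde\beta(s) \tag{S3}$$

hold on a neighborhood of $(0,0)$. By (S1), we can fix a small $y$ with $\tilde p(y)\ne0$. Set $\lambda=p(y)/\tilde p(y)$. The first identity gives $\tilde\kappa=\lambda\kappa$ near $0$, so $\lambda\ne0$. The second gives $\lambda^2\beta=\lambda\beta$. Non-Gaussianity means $\beta\not\equiv0$, so $\lambda=1$. Then $\eta_k=\tilde\eta_k$, a contradiction.

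Hence (S3) fails along a sequence $(s_N,y_N)\to(0,0)$. At that point take $g_N=G_1$ if the first identity fails, and $g_N=G_2$ otherwise. For fixed $\theta$, we have $\Phi_\theta(s_N\epsilon_k)\to1$ and $H\to h_\theta(0)>0$. So $g_N(\theta)\ne0$ for all large $N$ when $\theta$ has centered type $\eta$. $\square$

*Proof of Theorem 1.* Let $\mathcal F_i$ consist of the finitely many densities of $e_i$ that occur under $\Pi$ or $\Pi'$. The measure $\rho=\Pi-\Pi'$ is $l$-null.

Suppose first that a centered type $\eta$ has positive probability under $\Pi'$ and zero probability under $\Pi$. Multiply termwise the sequences of Lemma S4, with $\tilde\eta$ ranging over the centered types of $\Pi$. This gives functions $g_N\in\mathcal C_{6q}$ that vanish $\Pi$-almost everywhere. Since $|g_N|^2\in\mathcal C_{12q}$ and $l\ge12q$,

$$\int|g_N|^2\,d\Pi'=\int|g_N|^2\,d\Pi=0\qquad\text{for every }N.$$

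But every mechanism of centered type $\eta$ has $g_N\ne0$ for some $N$, a contradiction. Thus $\rho$ is concentrated on the at most $q$ centered types of $\Pi$.

Suppose now that $\rho\neq0$, and choose a centered type $\eta$ with positive $|\rho|$-measure. Multiply termwise the sequences that remove the other centered types of $\Pi$. This gives $g_N\in\mathcal C_{6(q-1)}$, with $g_N\rho\ne0$ for some $N$. That measure is concentrated on centered type $\eta$, and it is $m$-null because $l-6(q-1)\ge m$. This contradicts Lemma S2. $\square$

## S3 Proofs of Theorem 2 and Corollary 1

**Lemma S5** (Testing ancestry). *For $j\ne k$, there is a countable subset of $\mathcal C_4$ with two properties. All its members vanish at $\theta$ if $k$ is not an ancestor of $j$. Some member is nonzero at $\theta$ if $a_{jk}\ne0$.*

*Proof.* For rational $y,s,s'$, define $V$ from $k$ and $y$ as above, and let

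$$K=\mathbb E_\theta\big[(V-V')\exp\big(\iota s(x_k+x_k')+\iota s'x_j\big)\big].$$

By Lemma S3, $K\in\mathcal C_4$.

Let $S$ consist of $k$ and its children. If $k$ is not an ancestor of $j$, then $x_j$ involves no $e_i$ with $i\in S$. Exchanging $e_i$ and $e_i'$ for all $i\in S$ preserves the joint distribution, fixes $x_j$ and $x_k+x_k'$, and changes the sign of $V-V'$. Hence $K=0$.

Now let $a_{jk}\ne0$. By (S1), there is a small rational $y$ with $v_k\ne0$. Let $\kappa_i$ be the logarithm of the characteristic function of $e_i$ near $0$. For small $(s,s')$,

$$K=-\iota\,\Phi_\theta(s\epsilon_k+s'\epsilon_j)\,\Phi_\theta(s\epsilon_k)\sum_iv_i\big[\kappa_i'(sa_{ki}+s'a_{ji})-\kappa_i'(sa_{ki})\big].$$

Acyclicity gives $v_ia_{ki}=0$ for $i\ne k$. So applying $\partial_s\partial_{s'}$ to the sum at $s'=0$ yields $v_ka_{jk}\kappa_k'''(s)$. By non-Gaussianity this is not identically zero near $0$. By continuity, $K\ne0$ for some rational $(s,s')$. $\square$

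The next lemma is analogous to the fact that every function of an ordering of $m$ objects is a polynomial of degree at most $m-1$ in the pairwise comparisons [17].

**Lemma S6** (Reduction to one order). *If $\rho\ne0$ is $l$-null and $l\ge4(m-1)$, then there is a nonzero $(l-4(m-1))$-null measure concentrated on mechanisms with a common causal order.*

*Proof.* For an acyclic graph $G$, let $\pi(G)$ be its lexicographically smallest causal order. It is obtained by repeatedly listing the smallest unlisted vertex whose parents have all been listed. Among graphs of positive $|\rho|$-measure, choose $G^*$ with $\pi^*=\pi(G^*)$ lexicographically largest.

For each non-source $j$ of $G^*$, let $k(j)$ be the parent of $j$ that comes last in $\pi^*$. Let $F$ be the graph formed by the at most $m-1$ edges $k(j)\to j$. An initial segment of $\pi^*$ contains all $G^*$-parents of $j$ exactly when it contains $k(j)$. Hence $\pi(F)=\pi^*$.

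The only directed path from $k(j)$ to $j$ in $G^*$ is the edge itself, because any other path would pass through a later parent of $j$. So every mechanism with graph $G^*$ has $a_{j,k(j)}=b_{j,k(j)}\ne0$.

By Lemma S5 and countability, we can choose one function for each edge of $F$ so that their product $g\in\mathcal C_{4(m-1)}$ satisfies $g\rho\ne0$. If $g(\theta)\ne0$, then each $k(j)$ is an ancestor of $j$ in the graph $G$ of $\theta$. Every causal order of $G$ is then a causal order of $F$, so $\pi(G)\ge\pi(F)=\pi^*$. By maximality, $\pi(G)=\pi^*$ for $|g\rho|$-almost every $\theta$. $\square$

*Proof of Theorem 2.* **Upper bound.** Assume $r<\infty$. By Lemma S6 and relabeling, it suffices to show that an $rm$-null measure $\rho$ concentrated on the order $1,\dots,m$ is zero. We use induction on $m$, starting from $m=0$. Suppose $\rho\ne0$.

Fix $u_1,\dots,u_{r(m-1)}$, and let $\Lambda$ be the image of $\prod_t\Phi_\theta(u_t)\,\rho$ under $\theta\mapsto f_1$. Since $x_1=e_1$, the remaining $r$ observations give $\int f^{\otimes r}\Lambda(df)=0$. Applying the definition of $r$ to the Jordan decompositions of the real and imaginary parts shows that $\Lambda=0$.

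Write $\rho=w|\rho|$ with $|w|=1$. As $\Theta$ is a standard Borel space, $|\rho|$ has conditional probability measures $\lambda_f$ given $f_1=f$. The equality $\Lambda=0$ says that

$$\int\prod_t\Phi_\theta(u_t)\,w\,d\lambda_f=0\qquad\text{for almost every }f .$$

Outside one null set of $f$, this holds for all rational $u_t$, and by continuity for all $u_t$. So for some $f$, the measure $w\lambda_f$ is nonzero, $r(m-1)$-null, and concentrated on mechanisms with order $1,\dots,m$ and $f_1=f$. Since $r(m-1)\ge m-1$, Lemma S1 contradicts the induction hypothesis.

**Lower bound.** Taking $B=0$ and varying a single $f_i$ gives $L\ge r$.

Now let $l<\lfloor m/2\rfloor$, and fix any noise type. Allow only edges from the first $l+1$ variables to the next $l+1$, with square coefficient matrix $C$. Condition on the $(l+1)\times l$ matrix $Z$ of observed causes. The characteristic function of the effects at $U\in\mathbb R^{(l+1)\times l}$ then depends on the distribution of $C$ only through its Fourier transform at the singular matrix $UZ^{\mathsf T}$.

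Let $\chi\ne0$ be a real, smooth, compactly supported function of $C$. The Fourier transform of $\det(\partial/\partial C)\chi$ is a nonzero multiple of $\det(\Xi)\hat\chi(\Xi)$. It is not identically zero, but it vanishes at every singular $\Xi$. So $\det(\partial/\partial C)\chi$ is the density of a nonzero real $l$-null measure. $\square$

*Proof of Corollary 1.* **Part 1.** Given two populations, pool their densities of $\varepsilon_i$ and standardize them to mean zero and variance one. This gives $Q\le2q$ distinct shapes. The resulting location-scale family $\mathcal F_i$ is regular. By Theorem 2, it suffices to show $r(\mathcal F_i)\le4Q-1$. We use the terminology of Section S1 with one variable.

Call a continuous function $T(z_1,\dots,z_4)$ a *contrast of degree $d$* if it is invariant under common shifts and positively homogeneous of integer degree $d\ge1$. Let $\mathbb E$ and $\tilde{\mathbb E}$ refer to i.i.d. samples from two distinct shapes. We claim that some contrast has $\tilde{\mathbb E}T=0\ne\mathbb ET$.

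Suppose not. Subtracting a multiple of $|z_1-z_2|^d$ shows that every contrast of degree $d$ satisfies

$$\mathbb ET=R_d\,\tilde{\mathbb E}T,\qquad R_d=\mathbb E|z_1-z_2|^d\big/\tilde{\mathbb E}|z_1-z_2|^d .$$

The contrast $|z_1-z_2|^d|z_3-z_4|$ gives $R_{d+1}=R_dR_1$. Since $R_2=1$, every $R_d$ equals $1$. For $d\ge2$, the expectation of $(z_1-z_2)^{d-1}(z_1-z_3)$ is the $d$-th moment plus a fixed polynomial in lower moments. By induction the two shapes have the same moments. They have exponential moments, so they coincide. This contradiction proves the claim.

Let $\rho\ne0$ be $(4Q-1)$-null. The expectation of a contrast belongs to $\mathcal C_4$, and equals $\sigma^d$ times a constant that depends only on the shape. Multiplying by $Q-1$ such functions gives a nonzero $3$-null measure $\rho'$ concentrated on one shape, with characteristic function $\phi$.

Use $|z_1-z_2|^d$ on two of the remaining observations and $\exp(\iota sz_3)$ on the third. We obtain

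$$\int\sigma^d\exp(\iota s\mu)\,\phi(\sigma s)\,d\rho'=0\qquad(d=0,1,\dots;\ s\in\mathbb R).$$

Polynomials are uniformly dense on the compact range of $\sigma$. Disintegrating over $\sigma$ as above, we find that for almost every $\sigma$ the conditional measure $\rho'_\sigma$ of $\mu$ satisfies $\phi(\sigma s)\hat\rho'_\sigma(s)=0$ for all $s$. The zeros of $\phi$ are isolated, so $\rho'_\sigma=0$. Thus $\rho'=0$, a contradiction.

**Part 2.** The family is regular by compactness. The mixture density of four observations is

$$\int\exp(\beta\cdot S(z))\,c(\beta)^4\,\Lambda(d\beta),$$

where $c(\beta)>0$ is the normalizing factor and $S(z)$ lists the first four power sums of $z_1,\dots,z_4$. The Jacobian determinant of $S$ is a nonzero multiple of a Vandermonde determinant, so the image of $S$ contains an open set. A compactly supported measure is determined by its Laplace transform on an open set. Hence $r\le4$, and Theorem 2 applies. $\square$

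## S4 Proof of Theorem 3

**Part 1.** We find an annihilating differential operator by comparing growth rates of dimensions, a standard argument in the theory of $D$-modules.

Let $\mathbf X$ be the $m\times l$ data matrix, and let $W$ range over lower triangular matrices with unit diagonal. The density of $\mathbf X$ is $F(W\mathbf X)$, where

$$F(\mathbf X)=P(\mathbf X)\exp\big(-\tfrac12\operatorname{tr}\mathbf X\mathbf X^{\mathsf T}\big)$$

and $P$ is a polynomial of degree $2ml$. Put $N=m(m-1)/2$ and $d=ml-l(l-1)/2$. Since $(m-l)^2\ge2m>m+l$,

$$2(N-d)=(m-l)^2-m-l>0 .$$

There are $\binom{k+N}{N}$ partial derivatives of order at most $k$ in the $N$ free entries of $W$. Apply them to $F(W\mathbf X)$ at $W=I$. Each result is $\exp(-\frac12\operatorname{tr}\mathbf X\mathbf X^{\mathsf T})$ times a sum of products $P_1(\mathbf X)P_2(\mathbf X\mathbf X^{\mathsf T})$ of polynomials, with $\deg P_1\le2ml$ and $\deg P_2\le k$.

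Every $\mathbf X\mathbf X^{\mathsf T}$ equals $MM^{\mathsf T}$ for a lower trapezoidal $m\times l$ matrix $M$, which has $d$ free entries. So the functions $P_2(\mathbf X\mathbf X^{\mathsf T})$ span a space of dimension at most $\binom{2k+d}{d}$. All the derivatives therefore lie in a space of dimension $O(k^d)$, and for large $k$ they are linearly dependent. Thus there is a nonzero real differential operator $D$ with constant coefficients such that

$$D_WF(W\mathbf X)\big|_{W=I}=0\qquad\text{for all }\mathbf X .$$

Replace $\mathbf X$ by $W_0\mathbf X$ and integrate against a real, smooth, compactly supported function $\chi(W_0)$. The substitution $W_1=WW_0$ preserves Lebesgue measure on the unit lower triangular matrices. Hence

$$\int F(W_1\mathbf X)\,\psi(W_1)\,dW_1=0,\qquad\psi(W_1)=D_W\,\chi(W^{-1}W_1)\big|_{W=I}.$$

The function $\psi$ is smooth and compactly supported. Since $D\ne0$ and inversion is a diffeomorphism, we can choose $\chi$ with $\psi(I)\ne0$. Then $\psi$ is the density of a nonzero real $l$-null measure. Its normalized positive and negative parts are the required populations.

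**Part 2.** We adapt the finite-difference construction for binomial mixtures [12, 15]. It suffices to take $m=2$, since isolated variables can be added. Let

$$\nu_{v,w}=(1-w)\,\mathcal N(0,v)+w\,\mathcal N(1,v),$$

which is admissible for $0<w<1$. Define two models:

- $P_w$ has $x_1=e_1$ and $x_2=x_1+e_2$, with $e_1,e_2\sim\nu_{1,w}$.
- $Q_w$ has $x_2=e_2$ and $x_1=x_2/2+e_1$, with $e_2\sim\nu_{2,w}$ and $e_1\sim\nu_{1/2,w}$.

The centered Gaussian distributions $P_0$ and $Q_0$ have the same covariance, so they are equal. Both $P_w^{\otimes l}$ and $Q_w^{\otimes l}$ are polynomials in $w$ of degree at most $2l$. With $N=2l+1$ and $w_j=j/(N+1)$, the $N$-th finite difference therefore gives

$$\sum_{j=1}^N(-1)^j\binom Nj\big(P_{w_j}^{\otimes l}-Q_{w_j}^{\otimes l}\big)=0 .$$

Give each index $j=1,\dots,N$ the probability $\binom Nj/(2^N-1)$. Let $\Pi$ use $P_{w_j}$ for odd $j$ and $Q_{w_j}$ for even $j$, and let $\Pi'$ do the opposite. Then $P^{(l)}_\Pi=P^{(l)}_{\Pi'}$. The edge $1\to2$ has probability $2^{N-1}/(2^N-1)>1/2$ under $\Pi$, and the edge $2\to1$ has this probability under $\Pi'$.

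**Part 3.** Let $J_1,J_2$ be the $4\times4$ matrices of left multiplication by two of the standard imaginary quaternion units. They are skew-symmetric and orthogonal, and they anticommute. Put

$$B_\omega=\tfrac12(J_1\cos\omega+J_2\sin\omega),\qquad W_\omega=I-B_\omega .$$

Then $B_\omega$ has zero diagonal and spectral radius $1/2$, and $W_\omega^{\mathsf T}W_\omega=\frac54I$. The density of one observation is a function that does not depend on $\omega$, multiplied by

$$\prod_{i=1}^4\big(1+(W_\omega x)_i^2\big).$$

The top-degree part of this polynomial determines the rows of $W_\omega$ up to order and scale. In each row, the diagonal entry $1$ is the unique entry of largest absolute value. Distinct angles therefore give distinct distributions.

The density of $l$ observations is a trigonometric polynomial in $\omega$ of degree at most $8l$. Its average over $8l+1$ equally spaced angles is its constant term, which does not change when all the angles are rotated. The uniform distributions on two disjoint such sets of angles are the required populations. $\square$
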